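# Promoting Symmetry Can Nearly Match Enforcing It: The Orbit Nuclear Norm for Compact Group Actions with Finite Generic Stabilizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Enforcing a known symmetry group $H$ reduces the data needed to fit a linear model from the dimension of the model space $\mathcal F$ to the dimension of its symmetric subspace $\mathcal F^H$. We ask when a tractable convex penalty obtains this saving if $H$ is an unknown closed subgroup, discrete or continuous, of a compact Lie group $G$. Our penalty is the nuclear norm of the operator whose columns are the transformed copies of the model. For band-limited functions on a compact connected manifold with a faithful isometric $G$-action, we prove a dichotomy.

**1.** If some point has a finite stabilizer, one semidefinite program exactly recovers any given $H$-symmetric function, with high probability, from $O(\dim\mathcal F^H\log\dim\mathcal F)$ random point samples. The program, the sampling density, and the constant do not depend on $H$.

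**2.** If no point has a finite stabilizer, every method that tolerates polynomially small sample errors loses a polynomial factor for some $H$.

We also prove an oracle inequality for noisy data and approximate symmetry. It holds for all compact Lie group actions, assuming bounded conditional second moments and an input density bounded above and below.

## 1 Introduction

A symmetry lets one measurement stand in for many. The energy of a molecule in one orientation gives its energy in every orientation, and the field in one cell of a crystal gives the field in every cell. A learning method can use this directly when the symmetry is known. Often we know only a group of plausible transformations, some of which are broken by forces or boundaries that have not been modeled.

Otto, Zolman, Kutz, and Brunton (2023) proposed to *promote* symmetry in this situation. They add to the training loss a convex penalty that favors models with large symmetry groups, namely the nuclear norm of an operator built from Lie derivatives. Their experiments recover symmetric polynomials from fewer samples than there are coefficients. They do not prove a recovery guarantee, and they leave open the effects of noise, relaxed symmetry, and large candidate groups.

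The natural benchmark for such a method is an *oracle* that is told the true subgroup and enforces it. We address three questions.

1. **Recovery.** Can a single tractable convex penalty do nearly as well as the oracle, whichever subgroup is present?
2. **Limits.** For which group actions can any method do so?
3. **Robustness.** What remains possible when the data are noisy and the symmetry is approximate?

Our approach changes the operator inside the nuclear norm. A symmetric function has few linearly independent transformed copies, and we penalize a convex relaxation of their number.

The first two questions then have a common answer for band-limited functions under a faithful isometric action on a compact manifold. *The oracle can be stably matched, up to a logarithm and for all subgroups, exactly when some input has a finite stabilizer. In that case the new penalty matches it.* The condition holds for all finite groups, and for rotations, reflections, and relabelings of two or more particles in three dimensions. For the third question we give an estimator, computed by singular value decompositions, that competes with the best symmetric approximation for every subgroup at once.

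## 2 Executive summary

Let $\mathcal F$ be a $D$-dimensional space of models on which a compact group $G$ acts by operators $\mathcal K_g$.

### 2.1 Measuring symmetry

For a finite group, form the matrix
$$O_F=|G|^{-1/2}\begin{bmatrix}\mathcal K_{g_1}F&\cdots&\mathcal K_{g_{|G|}}F\end{bmatrix}.$$
If a subgroup $H$ fixes $F$, then at most $[G:H]$ columns are distinct. We penalize $R(F)=\|O_F\|_*$. The definition extends to compact Lie groups, and $R$ is always the nuclear norm of a $D\times D^2$ matrix depending linearly on $F$.

### 2.2 Recovering symmetric functions

Minimizing $R$ subject to the data recovers $F$ from about $\bar\kappa\operatorname{rank}(O_F)\log D$ suitably drawn samples. The *orbit coherence* $\bar\kappa$ depends only on the model space. For functions of frequency at most $\Lambda$ on a manifold $\mathcal M$ where some stabilizer is finite, we prove
$$\bar\kappa\lesssim\Lambda^{\dim\mathcal M-\dim G},\qquad \operatorname{rank}O_F\lesssim\Lambda^{\dim G-\dim\mathcal M}\dim\mathcal F^H,$$
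uniformly in $H$. The powers of $\Lambda$ cancel, leaving the oracle's dimension.

### 2.3 Handling noise

With $N$ noisy samples, the excess risk over the best $H$-symmetric model is of order
$$\frac{\dim\mathcal F^H+r(H)\log(DN)}{N},$$
where $r(H)$ is the largest rank of $O_F$ on $\mathcal F^H$. This requires bounds on the responses and the input density, but no condition on stabilizers or coherence.

## 3 Related work

### 3.1 Enforcing symmetry

Tahmasebi and Jegelka (2023) determine the minimax rate of Sobolev regression on a manifold under a known group. For a known finite-dimensional subspace, Cohen and Migliorati (2017) give a sampling density for which least squares needs only a logarithmic factor more samples than the dimension. Our sampling density is modeled on theirs, but it must serve every subspace $\mathcal F^H$.

### 3.2 Discovering symmetry

Christie and Aston (2024) show that nonparametric rates can adapt to an unknown Lie subgroup. Their estimator minimizes an error criterion over subgroups and also covers noncompact groups. Tahmasebi and Weber (2026) identify symmetric dynamics by checking candidate finite groups.

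Soleymani et al. (2026) attain the known-symmetry sample complexity when $G$ is finite, in time polynomial in the index of $H$, and leave compact Lie groups open. Our results supply the regression guarantee for compact Lie groups under the conditions stated below. Their method also returns generators of $H$ from noisy data, which ours does not.

### 3.3 Promoting symmetry

Otto et al. (2023) relax the rank of $\xi\mapsto\mathcal L_\xi F$, which is the codimension of the symmetry group of $F$. This rank is the same for all finite subgroups, so they treat finite groups with a separate penalty. Other regularizers appear in Benton et al. (2020) and Wang et al. (2022). Karjol et al. (2026) detect continuous symmetries through Fourier sparsity.

### 3.4 Harmonic analysis and low-rank recovery

For functions on $G$ itself, our penalty is the Fourier algebra norm of Eymard (1964). The corresponding rank appears in the uncertainty principle of Alagic and Russell (2008), which is sharp on indicators of subgroups. Lawrence et al. (2022) identify Fourier Schatten norms as the implicit bias of linear group-convolutional networks. For a cyclic group acting on itself, our program is the $\ell^1$ method of Candès et al. (2006).

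The probabilistic techniques we use are established ones. We construct a dual certificate by the golfing scheme of Gross (2011), with unequal batches as in Candès and Plan (2011). The noisy estimator combines the thresholding argument of Koltchinskii et al. (2011), spectral truncation as in Minsker (2018), and boosting in the spirit of Friedman (2001).

Our contributions are the reduction of unknown symmetry to low-rank recovery, the comparison with the oracle uniformly over subgroups, and the characterization of when the oracle can be matched.

## 4 Compact group actions on model spaces

Let $G$ be a compact Lie group, possibly finite, with Haar probability measure $dg$. It acts smoothly on a manifold $\mathcal M$, possibly a finite set, and preserves a probability measure $\mu$ of full support. It acts on a Euclidean space $\mathcal W$ by an orthogonal representation $\Psi$. Following Otto et al. (2023), the transformation operators and Lie derivatives of $F:\mathcal M\to\mathcal W$ are
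$$(\mathcal K_gF)(x)=\Psi(g)F(g^{-1}x),\qquad \mathcal L_\xi F=\frac{d}{dt}\Big|_{t=0}\mathcal K_{\exp(t\xi)}F.$$

A **model space** $\mathcal F$ is a finite-dimensional space of continuous, square-integrable functions that is preserved by every $\mathcal K_g$. We write $D=\dim\mathcal F\ge1$ and use the $L^2(\mu)$ norm $\|\cdot\|$, for which each $\mathcal K_g$ is orthogonal. For a closed subgroup $H$, the $H$-equivariant models form the subspace
$$\mathcal F^H=\{F\in\mathcal F:\mathcal K_hF=F\text{ for all }h\in H\}.$$
Invariant scalar functions are the case $\mathcal W=\mathbb R$ with $\Psi$ trivial.

## 5 The orbit operator

**Definition 1.** The **orbit operator** $O_F:L^2(G)\to\mathcal F$ and the **orbit nuclear norm** of $F\in\mathcal F$ are
$$\boxed{\;O_F\phi=\int_G\phi(g)\,\mathcal K_gF\,dg,\qquad R(F)=\|O_F\|_*.\;}$$

The adjoint is $(O_F^*u)(g)=\langle u,\mathcal K_gF\rangle$. These functions lie in the span of the $D^2$ matrix coefficients of $g\mapsto\mathcal K_g$. We may therefore regard all orbit operators as matrices with $D$ rows and at most $D^2$ columns. An *intertwiner* is a bounded linear map $L^2(G)\to\mathcal F$ that carries left translation by $g$ to $\mathcal K_g$.

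**Proposition 2.**

(i) *The map $F\mapsto O_F$ is a linear isometry from $\mathcal F$ onto the intertwiners, equipped with the Frobenius norm.*

(ii) *The range of $O_F$ is the span of the orbit $\{\mathcal K_gF\}_{g\in G}$. In particular, $\operatorname{rank}O_F\le[G:H]$ for $F\in\mathcal F^H$.*

(iii) *There are matrices $M_1,\dots,M_{D^2}$ with $R(F)=\|[M_1F\ \cdots\ M_{D^2}F]\|_*$. They are obtained by linear algebra of polynomial size from the matrices $\mathcal L_{\xi_i}$ and $\mathcal K_{g_j}$, where the $\xi_i$ generate $\operatorname{Lie}(G)$ and the $g_j$ generate the group of components.*

*The proof is in Appendix A.*

Thus no numerical integration over $G$ is required.

**Remark 3.** The penalty is also weight decay on a learned pooling layer:
$$R(F)=\min\Big\{\tfrac12\|\phi\|^2_{L^2(G)}+\tfrac12\|f\|^2\ :\ f\in\mathcal F,\ F=\int_G\phi(g)\,\mathcal K_gf\,dg\Big\}.$$
This is verified in Appendix A.

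## 6 Recovering symmetric functions by convex optimization

Let $x_1,\dots,x_N$ be drawn independently with density $\rho$ relative to $\mu$. Given values $y_i$ and a tolerance $\eta\ge0$, we solve
$$\boxed{\;\underset{F\in\mathcal F}{\text{minimize}}\ \ R(F)\qquad\text{subject to}\qquad\sum_{i=1}^N\frac{|F(x_i)-y_i|^2}{\rho(x_i)}\le\eta^2.\;}\tag{1}$$
By Proposition 2, this is a semidefinite program of size polynomial in $D$, $N$, and $\dim\mathcal W$. When $\eta=0$, it does not use $\rho$.

**Definition 4.** The **orbit coherence** of $\mathcal F$ and its mean are
$$\kappa(x)=\max_{u\in\mathcal F,\ \|u\|=1}\int_G|u(gx)|^2\,dg,\qquad\bar\kappa=\int\kappa\,d\mu.$$

Comparing the maximum with one unit vector, and with the sum over an orthonormal basis, gives $1\le\bar\kappa\le D$.

**Theorem 5.** *There is an absolute constant $C$ with the following property. Suppose $\kappa\le\kappa_0\rho$ everywhere for some number $\kappa_0$. Let $F_*\in\mathcal F$, $0<\delta<1$, and*
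$$N\ge C\kappa_0\operatorname{rank}(O_{F_*})\log(2\kappa_0D)\log(2/\delta).$$
*Then, with probability at least $1-\delta$, whenever $F_*$ is feasible in (1), every minimizer satisfies $\|\hat F-F_*\|\le C\eta$. In particular, $F_*$ is the unique minimizer for exact data and $\eta=0$. The proof is in Appendix B.*

The density
$$\rho=\tfrac12\left(1+\kappa/\bar\kappa\right)\tag{2}$$
always permits $\kappa_0=2\bar\kappa$, and it does not involve the unknown subgroup. It remains to compare $\bar\kappa\operatorname{rank}O_F$ with $\dim\mathcal F^H$. In two basic settings the comparison is explicit.

**Proposition 6.** *Consider scalar functions, a closed subgroup $H$, and $F\in\mathcal F^H$.*

(i) *Let $\mathcal M$ be finite with uniform measure, and let $\mathcal F$ contain all functions. If $\bar s$ is the average order of the stabilizer of a point, then $\bar\kappa\operatorname{rank}O_F\le\bar s\dim\mathcal F^H$.*

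(ii) *Let $\mathcal M=G\times\mathcal B$ carry a product measure, with $G$ acting by left translation. Let $\mathcal F=V\otimes V'$, where $V\subset C(G)$ is invariant under left and right translation and $V'\subset C(\mathcal B)$. Then $\bar\kappa\operatorname{rank}O_F\le\dim\mathcal F^H$.*

*The proof is in Appendix A.*

In (ii), and in (i) for free actions, $C\dim\mathcal F^H\log(2D)$ samples suffice at fixed confidence, however large the candidate group is. A logarithm cannot be avoided with independent samples. Even the oracle must observe each of the $k=\dim\mathcal F^H$ orbits of $H$ in (i), which takes order $k\log k$ draws.

## 7 Matching the oracle on manifolds

Let $\mathcal M$ be a compact connected Riemannian manifold without boundary, of dimension $n\ge1$, with normalized volume $\mu$. Let $G$ have dimension $m$ and act faithfully by isometries. We assume that there is a nonzero smooth $G$-equivariant map $\sigma:\mathcal M\to\mathcal W$. For scalar functions, take $\sigma=1$.

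For $\Lambda\ge1$, let $\mathcal F_\Lambda$ consist of the maps whose components are sums of eigenfunctions of $-\Delta$ with eigenvalues at most $\Lambda^2$. In this section $C$ may depend on $\mathcal M$, $G$, and the actions, but never on $H$ or $\Lambda$.

**Proposition 7.** *If some point has a finite stabilizer, then $\mathcal F_\Lambda$ has $\bar\kappa\le C\Lambda^{n-m}$. If every point does, then $\kappa\le C\Lambda^{n-m}$ everywhere.*

**Proposition 8.** *For every closed subgroup $H$, every $\Lambda\ge1$, and every $F\in\mathcal F_\Lambda^H$,*
$$\boxed{\;\operatorname{rank}O_F\le C\Lambda^{m-n}\dim\mathcal F_\Lambda^H.\;}$$

Both are proved in Appendix C. Proposition 8 needs no assumption on stabilizers. Its constant is uniform over all subgroups, including finite groups of growing order and circles that wind ever more densely around a torus. Our main result follows.

**Theorem 9.** *In the setting of this section, the following dichotomy holds.*

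(a) *Suppose some point has a finite stabilizer, and sample from the density (2). For every closed subgroup $H$ and every $F_*\in\mathcal F_\Lambda^H$, the program (1) recovers $F_*$ from exact data with probability at least $1-\delta$, provided*
$$\boxed{\;N\ge C\dim\mathcal F_\Lambda^H\,\log(2\Lambda)\log(2/\delta).\;}$$
*On the same event, if each sample has error at most $\varepsilon$, the choice $\eta=\varepsilon\sqrt{2N}$ gives $\|\hat F-F_*\|\le C\sqrt N\,\varepsilon$. If every stabilizer is finite, uniform sampling may be used.*

(b) *Suppose no point has a finite stabilizer. Fix $\beta>0$ and $0<\gamma<1$, and let $\Lambda$ be sufficiently large. Consider any procedure that takes at most $\Lambda^{n-\gamma}$ point samples, possibly randomized and adaptive, with unlimited computation. Then there are*

- *a closed subgroup $H$ with $\dim\mathcal F_\Lambda^H\le C\Lambda^{n-1}$,*
- *a function $F_*\in\mathcal F_\Lambda^H$ with $\|F_*\|=1$, and*
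- *sample errors of size at most $\Lambda^{-\beta}$,*

*for which the output satisfies $\|\hat F-F_*\|\ge1$ with probability at least $1/3$.*

*The proof is in Appendix C.*

The loss in (b) comes from not knowing $H$. The oracle can choose $k=\dim\mathcal F_\Lambda^H$ functionals $F\mapsto\langle F(x_i),w_i\rangle$, with $|w_i|=1$, that maximize the absolute determinant on $\mathcal F_\Lambda^H$. By Cramer's rule, interpolation from these $k$ samples amplifies errors by at most $k$.

Part (a) applies to polynomial recovery, the problem that Otto et al. (2023) studied numerically, when the candidate group is compact.

**Corollary 10.** *Let $G\subset\mathrm O(n)$ be closed, and suppose some vector has a finite stabilizer. Let $\mathcal P_d$ be the scalar polynomials, or the polynomial vector fields, of degree at most $d\ge1$ on $\mathbb R^n$. Let $\mu$ be the projection of the uniform measure on $S^n$ to the unit ball, and sample from (2). For every closed subgroup $H$, the program (1) recovers any given $F_*\in\mathcal P_d^H$ with probability at least $1-\delta$ from*
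$$C_G\dim\mathcal P_d^H\,\log(2d)\log(2/\delta)$$
*exact samples. The proof is in Appendix A.*

For example, this covers $G=\mathrm O(3)\times S_k$ acting on $k\ge2$ particles. One program handles every point group, every axial symmetry, and every combination of these with particle exchanges.

## 8 Promoting relaxed symmetry from noisy data

We return to the general setting of Section 4. Let $(x_i,y_i)$, $i=1,\dots,N$, be independent copies of $(x,y)$. We assume that $x$ has an unknown density $\rho$ relative to $\mu$, and that
$$A^{-1}\le\rho\le A,\qquad\mathbb E\big[\,|y|^2\mid x\,\big]\le B^2\tag{3}$$
for known $A$ and $B$. The density need not be symmetric. The regression function $F_*(x)=\mathbb E[y\mid x]$ need not be symmetric or belong to $\mathcal F$. We write $\|\cdot\|_\rho$ for the $L^2(\rho\mu)$ norm, and we assume that unlabeled points can be drawn from $\mu$.

To allow several resolutions, fix model spaces $\mathcal F_1,\dots,\mathcal F_J\subset\mathcal F$ and put
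$$r_j(H)=\max\{\operatorname{rank}O_F:F\in\mathcal F_j^H\}.$$

The estimator first makes an unconstrained fit in each $\mathcal F_j$. Every subgroup average of these fits lies in the span of their orbits. It then uses fresh data to solve an $R$-penalized problem in that span, by thresholding singular values. Repeating this step corrects for the unknown density.

**Theorem 11.** *Under (3), the estimator defined in Appendix D satisfies, for every $j$ and every closed subgroup $H$,*
$$\boxed{\;\mathbb E\|\hat F-F_*\|_\rho^2\le\min_{F\in\mathcal F_j^H}\|F-F_*\|_\rho^2+CA^5B^2\,\frac{1+\dim\mathcal F_j^H+J\,r_j(H)\log(2DN)}{N},\;}$$
*with an absolute constant $C$. Given the data in Proposition 2(iii) and evaluations of a basis of $\mathcal F$, the estimator uses polynomially many arithmetic operations and singular value decompositions of polynomial size. The proof is in Appendix D.*

The approximation error enters with constant one, so a weakly broken symmetry costs only the squared distance to the symmetric models. For band-limited functions, Proposition 8 gives $r_j(H)\le C\dim\mathcal F_j^H$ whenever $\dim G\le\dim\mathcal M$. This is consistent with Theorem 9(b), whose difficult functions are narrow spikes with large $B$. Strict inequality of the dimensions absorbs the logarithms.

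**Corollary 12.** *In the setting of Section 7, assume (3), $m<n$, and $N\ge2$. Use the band limits $2^j$ for $1\le j\le\lceil(\log_2N)/(n-m)\rceil$. Suppose $F_*$ is $H$-equivariant and $\|(-\Delta)^{s/2}F_*\|\le L$ for some $s>0$. Let $q$ be $n$ minus the largest dimension of an $H$-orbit. Then*
$$\mathbb E\|\hat F-F_*\|_\rho^2\le C'N^{-2s/(2s+q)},$$
*where $C'$ depends on the setting and on $A,B,H,s,L$. The estimator does not use $H$, $s$, or $L$. The proof is in Appendix A.*

This is the rate that Tahmasebi and Jegelka (2023) obtain for known $H$. Here it is reached without a search over subgroups.

## 9 Conclusion

The dimension spanned by the orbit of a model measures discrete and continuous symmetry together, and it has a tractable convex relaxation. For band-limited functions under a faithful compact isometric action, this relaxation matches the oracle to within a logarithm whenever any stable method can do so for all subgroups. Theorem 9 also gives a precise meaning to a candidate group being too large: every input is fixed by a subgroup of positive dimension.

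The results concern compact groups and models that are linear in their parameters. They do not cover $\mathrm{SE}(n)$ or layerwise penalties in deep networks. The computation is polynomial in $D$, which can itself be large, and the constants in Theorem 9 depend on the action. With noisy data, the output need not be exactly symmetric. An extension to noncompact groups would need a substitute for the isometry in Proposition 2.

## Appendix A. Proofs of minor results

**Proof of Proposition 2.** Invariance of Haar measure shows that $O_F$ is an intertwiner. Identify $\mathcal F$ isometrically with $\mathbb R^D$, and set $\mathcal P(X)=\int\mathcal K_gX\mathcal K_g^T\,dg$. Then $O_FO_F^*=\mathcal P(FF^T)$. This matrix has trace $\|F\|^2$, and its range is the span of the orbit. This proves the isometry and (ii).

Let $X$ be any intertwiner. The range of $X^*$ is a finite-dimensional left-invariant subspace of $L^2(G)$. Convolution with a continuous approximate identity preserves this subspace and is eventually invertible on it, so its elements are continuous. Define $F$ by $\langle u,F\rangle=(X^*u)(e)$. Then
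$$(X^*u)(g)=(X^*\mathcal K_g^{-1}u)(e)=\langle u,\mathcal K_gF\rangle,$$
so $X=O_F$.

For (iii), $\mathcal P$ is the orthogonal projector onto the matrices commuting with every $\mathcal K_g$. These are the solutions of $[X,\mathcal L_{\xi_i}]=[X,\mathcal K_{g_j}]=0$, so $\mathcal P$ is obtained from a nullspace. Its entries $\int(\mathcal K_g)_{ab}(\mathcal K_g)_{cd}\,dg$ form a positive semidefinite matrix with indices $(a,b)$ and $(c,d)$. Factor this matrix as $\sum_k(M_k)_{ab}(M_k)_{cd}$. Then $O_FO_F^*=\sum_kM_kF(M_kF)^T$, as required. ∎

**Proof of Remark 3.** Let $O_\phi$ be the orbit operator of $\phi$ under left translation on $L^2(G)$. Its Hilbert–Schmidt norm is $\|\phi\|$. If $F=O_f\phi$, then $O_F=O_fO_\phi$, and hence $R(F)\le\|f\|\|\phi\|$.

Conversely, let $O_F=U\Sigma V^*$ be a reduced singular value decomposition. Both $U\Sigma^{1/2}V^*$ and $V\Sigma^{1/2}V^*$ intertwine the group actions. By Proposition 2(i), applied to $\mathcal F$ and to the range of $V$, they equal $O_f$ and $O_\phi$ for some $f$ and $\phi$. Then $F=O_f\phi$ and $\|f\|^2=\|\phi\|^2=R(F)$. ∎

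**Proof of Proposition 6.** In (i), $\kappa(x)=|\mathcal M|/|Gx|$, so $\bar\kappa=\bar s|\mathcal M|/|G|$. Now use $\operatorname{rank}O_F\le|G|/|H|$ and $\dim\mathcal F^H\ge|\mathcal M|/|H|$.

In (ii), let $e_k$ be an orthonormal basis of $V'$, and write $u=\sum_ku_k\otimes e_k$. Cauchy–Schwarz gives $\int_G|u(g,b)|^2dg\le\|u\|^2\sum_ke_k(b)^2$. Hence $\bar\kappa\le\dim V'$. If $F=\sum_kf_k\otimes e_k$ with $f_k\in V^H$, then
$$(O_F^*u)(g^{-1})=\sum_k\int_Gu_k(a)f_k(ga)\,da.$$
As a function of $g$, this belongs to $V^H$. Thus $\operatorname{rank}O_F\le\dim V^H$, while $\dim\mathcal F^H=\dim V^H\dim V'$. ∎

**Proof of Corollary 10.** Let $G\times\{\pm1\}$ act on $S^n\subset\mathbb R^n\times\mathbb R$, with the second factor reflecting the last coordinate and acting trivially on $\mathcal W$. This action is faithful and has a finite stabilizer at some point. Take $\sigma=1$ for scalars and $\sigma(x,x_{n+1})=x$ for vector fields.

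For $\Lambda^2=d(d+n-1)$, the space $\mathcal F_\Lambda$ consists of restrictions of polynomials of degree at most $d$. Substituting $x_{n+1}^2=1-|x|^2$ identifies its reflection-invariant part with $\mathcal P_d$. It also identifies $\mathcal F_\Lambda^{H\times\{\pm1\}}$ with $\mathcal P_d^H$. Passing to this part preserves orbit spans and cannot increase $\kappa$. Propositions 7 and 8 give $\bar\kappa\operatorname{rank}O_{F_*}\le C\dim\mathcal P_d^H$, and Theorem 5 applies. ∎

**Proof of Corollary 12.** Since $q\ge n-m$, we may take $j=\lceil(\log_2N)/(2s+q)\rceil$ in Theorem 11. Put $\Lambda=2^j$. The spectral projection of $F_*$ is $H$-equivariant, so the approximation term is at most $AL^2\Lambda^{-2s}$. By Proposition 8,
$$Jr_j(H)\log(2DN)\le C\Lambda^{-1}\log^2(2N)\dim\mathcal F_\Lambda^H\le C'\dim\mathcal F_\Lambda^H.$$
The Weyl bound stated in Appendix C gives $\dim\mathcal F_\Lambda^H\le C'\Lambda^q$. Both terms therefore have the claimed order. ∎

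## Appendix B. Proof of Theorem 5

We use the matrix Bernstein inequality (Tropp, 2015, Theorem 6.1.1). Let $X_i$ be independent centered $d_1\times d_2$ matrices with $\|X_i\|_{\rm op}\le L$. Suppose $\sum\mathbb EX_iX_i^*$ and $\sum\mathbb EX_i^*X_i$ have norm at most $v$, and put $d=d_1+d_2$. Then
$$\mathbb E\Big\|\sum X_i\Big\|_{\rm op}\le\sqrt{2v\log d}+\frac L3\log d,\qquad \mathbb P\Big(\Big\|\sum X_i\Big\|_{\rm op}>\sqrt{2vt}+\frac{2Lt}3\Big)\le de^{-t}.\tag{4}$$

Write $R^\circ(u)=\|O_u\|_{\rm op}$. Proposition 2 gives $|\langle u,w\rangle|\le R(u)R^\circ(w)$ and $\|u\|\le R(u)$.

**Lemma 13.** *Let $\operatorname{rank}O_F=r$. There are an orthogonal projector $\Pi$ on $\mathcal F$, with complement $\Pi^\perp$, and an element $F^\sharp$ of its range with $\|F^\sharp\|=\sqrt r$, such that for all $u\in\mathcal F$,*
$$\|\Pi u\|\le\sqrt{2r}\,R^\circ(u),\qquad R(\Pi u)\le\sqrt{2r}\,\|\Pi u\|,\qquad R^\circ(\Pi^\perp u)\le R^\circ(u),$$
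$$R(F+u)\ge R(F)+\langle F^\sharp,u\rangle+R(\Pi^\perp u).\tag{5}$$

**Proof.** Let $O_F=U\Sigma V^*$ be a reduced singular value decomposition. The projectors $P=UU^*$ and $Q=VV^*$ commute with the group actions, and $UV^*$ is an intertwiner. By Proposition 2(i), we may define
$$O_{F^\sharp}=UV^*,\qquad O_{\Pi^\perp u}=(I-P)O_u(I-Q),$$
and $\Pi^\perp$ is an orthogonal projector. The operator $O_{\Pi u}=PO_u+(I-P)O_uQ$ is a sum of two Frobenius-orthogonal matrices of rank at most $r$. The first three inequalities follow. For (5), pair $O_{F+u}$ with the sum of $UV^*$ and the polar factor of $O_{\Pi^\perp u}$. This sum has operator norm at most one. ∎

**Proof of Theorem 5.** If $F_*=0$, every minimizer is zero. Otherwise apply Lemma 13 to $F_*$, with $r\ge1$. Note that $\kappa_0\ge\bar\kappa\ge1$.

*Step 1: a single sample.* Let $E_x:\mathcal F\to\mathcal W$ be evaluation at $x$. For $a\in\mathcal W$,
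$$R^\circ(E_x^*a)^2=\max_{\|u\|=1}\int_G\big\langle(\mathcal K_g^{-1}u)(x),a\big\rangle^2dg\le\kappa(x)|a|^2.$$
It follows that $|u(x)|^2\le\kappa(x)R(u)^2$.

Put $S_x=E_x^*E_x/\rho(x)$. Since $E_x=0$ wherever $\rho(x)=0$, we have $\mathbb ES_x=I$. Moreover,
$$\langle u,S_xu\rangle\le\kappa_0R(u)^2,\qquad R^\circ(S_xu)^2\le\kappa_0\langle u,S_xu\rangle.\tag{6}$$
For $w$ in the range of $\Pi$, these bounds and Lemma 13 give
$$\|\Pi S_x\Pi\|_{\rm op}\le2r\kappa_0,\qquad R^\circ(S_xw)\le\kappa_0\sqrt{2r}\,\|w\|,\qquad\mathbb ER^\circ(S_xw)^2\le\kappa_0\|w\|^2.\tag{7}$$

*Step 2: the certificate.* Set $\ell=\log(2\kappa_0D^2)$, $T=\lceil\ell\rceil+2$, and $C_0=128^2$. Take disjoint batches of sizes
$$N_j=\big\lceil C_0\kappa_0r\max(1,2^{-j}\ell)\big\rceil,\qquad j=0,\dots,T.$$
Together they use $O(\kappa_0r\ell)$ samples. Let $S_j$ be the average of $S_x$ over batch $j$, and define
$$w_0=F^\sharp,\qquad w_j=\Pi(I-S_j)w_{j-1},\qquad Y=\sum_{j=1}^TS_jw_{j-1}.$$
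Then $\Pi Y=F^\sharp-w_T$ and $\Pi^\perp Y=\sum_j\Pi^\perp(S_j-I)w_{j-1}$.

The vector $w_{j-1}$ is independent of batch $j$. Lemma 13 and (7) give
$$\mathbb E\|w_j\|^2\le\frac{2r\kappa_0}{N_j}\,\mathbb E\|w_{j-1}\|^2,$$
so $\mathbb E\|w_j\|^2\le16^{-j}r$. Applying (4) conditionally to the orbit operators, with the bounds (7), gives
$$\mathbb ER^\circ(\Pi^\perp Y)\le\sum_{j=1}^T4^{1-j}\sqrt r\left(\sqrt{\frac{2\kappa_0\ell}{N_j}}+\frac{\kappa_0\sqrt r\,\ell}{N_j}\right)\le\sum_{j\ge1}4^{1-j}\left(\sqrt{\frac{2^{j+1}}{C_0}}+\frac{2^j}{C_0}\right)\le\frac4{\sqrt{C_0}}.$$
Since $\mathbb E(\Pi S_x\Pi)^2\preceq2r\kappa_0\Pi$, another application of (4) gives
$$\mathbb E\|\Pi(S_0-I)\Pi\|_{\rm op}\le3/\sqrt{C_0}.$$
Finally, $Z=\sum_{j=1}^T\langle w_{j-1},S_jw_{j-1}\rangle^{1/2}$ satisfies $\mathbb EZ\le\frac43\sqrt r$.

By Markov's inequality, the events
$$\|\Pi(S_0-I)\Pi\|_{\rm op}\le\tfrac12,\qquad R^\circ(\Pi^\perp Y)\le\tfrac14,\qquad\|w_T\|^2\le\frac1{32\kappa_0},\qquad Z\le11\sqrt r\tag{8}$$
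fail with probabilities at most $6/128$, $1/8$, $1/8$, and $4/33$, respectively. They therefore hold together with probability at least $1/2$. The assumed sample size allows $\lceil\log_2(1/\delta)\rceil$ independent repetitions. With probability at least $1-\delta$, one repetition satisfies (8), and we fix it.

*Step 3: recovery.* Let $u=\hat F-F_*$ and $t=R(\Pi^\perp u)$. Both functions are feasible and $N_j\ge\kappa_0r$, so
$$\langle u,S_ju\rangle^{1/2}\le\frac{2\eta}{\sqrt{\kappa_0r}}\qquad\text{for every }j.$$
The first event in (8), the triangle inequality, and (6) imply
$$\|\Pi u\|\le\sqrt2\left(\frac{2\eta}{\sqrt{\kappa_0r}}+\sqrt{\kappa_0}\,t\right).\tag{9}$$
Cauchy–Schwarz in each batch gives $|\langle Y,u\rangle|\le22\eta/\sqrt{\kappa_0}$.

Now use minimality, (5), and the identity $F^\sharp=Y-\Pi^\perp Y+w_T$:
$$t\le-\langle F^\sharp,u\rangle\le\frac{22\eta}{\sqrt{\kappa_0}}+\frac t4+\|w_T\|\,\|\Pi u\|\le\frac{23\eta}{\sqrt{\kappa_0}}+\frac t2.$$
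Thus $t\le46\eta/\sqrt{\kappa_0}$. By (9), $\|u\|\le\|\Pi u\|+t\le114\eta$. ∎

## Appendix C. Proof of Theorem 9

We use the following published results in the setting of Section 7. Here $d$ denotes Riemannian distance.

- **Weyl bound** (Donnelly, 1978; Brüning and Heintze, 1978). If the largest orbit of a closed subgroup $K$ has dimension $k$, then $\dim\mathcal F_\Lambda^K\le C_K\Lambda^{n-k}$ for $\Lambda\ge1$.
- **Heat kernel bound** (Li and Yau, 1986). For $0<t\le2$, the heat kernel satisfies $0\le p_t(x,y)\le Ct^{-n/2}e^{-d(x,y)^2/(Ct)}$.
- **Localization** (Coulhon et al., 2012). Let $\chi$ be smooth, even, supported in $[-1,1]$, and equal to one near zero. For every $a>0$ and $\Lambda\ge1$, the kernel of $\chi(\sqrt{-\Delta}/\Lambda)$ satisfies $|k_\Lambda(x,y)|\le C_a\Lambda^n(1+\Lambda d(x,y))^{-a}$.
- **Bernstein's inequality** (Boas, 1954, Chapter 11). A finite trigonometric sum $f$ on $\mathbb R$ with frequencies in $[-\tau,\tau]$ satisfies $\|f'\|_\infty\le\tau\|f\|_\infty$.
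- **Principal orbit theorem** (Bredon, 1972, Chapter IV). On an open dense subset of $\mathcal M$, all stabilizers are conjugate.

Give $G$ a bi-invariant Riemannian metric, with distance $d_G=\infty$ between different components. Scale it so that each unit $\xi\in\operatorname{Lie}(G)$ generates a vector field of length at most one on $\mathcal M$ and satisfies $\|d\Psi(\xi)\|_{\rm op}\le1$. Then $d(gx,g'x)\le d_G(g,g')$.

Normalize $\sigma$ so that $\max|\sigma|=1$. Let $\mathcal U$ be the nonempty $G$-invariant open set where $|\sigma|>1/2$.

**Proof of Proposition 7.** Let $t=\Lambda^{-2}$. A unit vector $u\in\mathcal F_\Lambda$ can be written as $u=e^{t\Delta}v$ with $\|v\|\le e$. The scalar function $\bar v(y)=(\int_G|v(gy)|^2dg)^{1/2}$ is invariant and has norm $\|v\|$. Invariance of the heat kernel and Minkowski's inequality give
$$\Big(\int_G|u(gx)|^2dg\Big)^{1/2}\le\int p_t(x,y)\bar v(y)\,d\mu(y).$$
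Expand $\bar v$ in orthonormal $G$-invariant scalar eigenfunctions $\varphi_i$ with eigenvalues $\lambda_i$. Cauchy–Schwarz yields
$$\kappa(x)\le e^2\sum_ie^{-2t\lambda_i}\varphi_i(x)^2=e^2\int_Gp_{2t}(x,gx)\,dg.\tag{10}$$
If some stabilizer is finite, the largest orbit has dimension $m$. Integrating (10) and applying the scalar Weyl bound gives $\bar\kappa\le C\Lambda^{n-m}$.

If every stabilizer is finite, all orbit maps are immersions. By compactness there are $c,\epsilon_0>0$ such that $d(gx,g'x)\ge c\,d_G(g,g')$ for all $x$ whenever $d_G(g,g')\le\epsilon_0$. Cover $G$ by finitely many sets of diameter at most $\epsilon_0$. In each, the elements with $d(x,gx)\le s$ form a set of diameter at most $2s/c$. Their total Haar measure is therefore at most $Cs^m$. The heat kernel bound and (10) now give
$$\kappa(x)\le C\Lambda^n\sum_{k\ge0}e^{-k^2/C}\Big(\frac{k+1}\Lambda\Big)^m\le C\Lambda^{n-m}.\qquad∎$$

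**Proof of Proposition 8.** We compare both sides with the same packing number of $H$. Put $\epsilon=1/(4\Lambda)$, and choose a maximal $\epsilon$-separated set $h_1,\dots,h_b$ in $H$ for the distance $d_G$.

*Step 1: $\operatorname{rank}O_F\le C\Lambda^m/b$.* Choose a maximal family of cosets $g_1H,\dots,g_aH$ at mutual distance at least $\epsilon$. The products $g_ih_j$ are $\epsilon$-separated in $G$, so $ab\le C\Lambda^m$. We claim that the functions $\mathcal K_{g_i}F$ span the orbit of $F$.

Suppose $u\in\mathcal F_\Lambda$ is orthogonal to all of them. Then $f(g)=\langle u,\mathcal K_gF\rangle$ vanishes on every $g_iH$. For unit $\xi$, the operator $\mathcal L_\xi$ is skew-symmetric on $\mathcal F_\Lambda$, and
$$\|\mathcal L_\xi v\|\le\|v\|+\|\nabla v\|\le2\Lambda\|v\|.$$
Hence $t\mapsto f(g\exp(t\xi))$ has frequencies in $[-2\Lambda,2\Lambda]$. By Bernstein's inequality, $f$ is $2\Lambda\|f\|_\infty$-Lipschitz. Every $g$ lies within $\epsilon$ of some $g_iH$, so $\|f\|_\infty\le\frac12\|f\|_\infty$. Thus $f=0$, which proves the claim.

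*Step 2: $\dim\mathcal F_\Lambda^H\ge\Lambda^n/(Cb)$ for large $\Lambda$.* Let $C_1$ bound the ratios $\mu(B(x,2t))/\mu(B(x,t/2))$ over all $x$ and $t>0$. Set $t=16\sqrt{C_1}/\Lambda$, so that $t\ge\epsilon$. We may assume $t\|\nabla\sigma\|_\infty\le1/4$. Otherwise $\Lambda$ is bounded, and the proposition follows from $\operatorname{rank}O_F\le\dim\mathcal F_\Lambda$ and from $\dim\mathcal F_\Lambda^H\ge1$ when $F\ne0$.

Choose a maximal family of orbits $Hx_1,\dots,Hx_k\subset\mathcal U$ at mutual distance at least $2t$. The balls $B(h_jx_i,3t)$ cover $\mathcal U$, so $kb\ge\Lambda^n/C$.

Let $\mathcal T_i(s)$ be the open $s$-neighborhood of $Hx_i$. Around a maximal $t$-separated subset of this orbit, the balls of radius $t/2$ are disjoint and the balls of radius $2t$ cover $\mathcal T_i(t)$. Hence $\mu(\mathcal T_i(t))\le C_1\mu(\mathcal T_i(t/2))$.

The Lipschitz maps
$$f_i(x)=\big(1-d(x,Hx_i)/t\big)_+\,\sigma(x)$$
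are $H$-equivariant and vanish outside the disjoint sets $\mathcal T_i(t)$. They satisfy $|\nabla f_i|\le2/t$ almost everywhere, and $|f_i|\ge1/8$ on $\mathcal T_i(t/2)$. Every $f$ in their $k$-dimensional span therefore has
$$\|\nabla f\|^2\le\frac{256C_1}{t^2}\|f\|^2=\Lambda^2\|f\|^2.$$
The min–max principle on $H$-equivariant maps gives $\dim\mathcal F_\Lambda^H\ge k$. Combining the two steps eliminates $b$. ∎

**Proof of Theorem 9(a).** The two propositions give $\kappa_0\operatorname{rank}O_{F_*}\le C\dim\mathcal F_\Lambda^H$ for the density (2). They give the same bound for $\rho=1$ when every stabilizer is finite. Also $\kappa_0,D\le C\Lambda^n$, so Theorem 5 applies. Since $\rho\ge1/2$, errors of size at most $\varepsilon$ leave $F_*$ feasible when $\eta=\varepsilon\sqrt{2N}$. ∎

**Proof of Theorem 9(b).** By the principal orbit theorem, there is a nonempty open set $\mathcal U'\subset\mathcal U$ on which every stabilizer $G_x$ is conjugate to one subgroup $K$. By assumption $\dim K\ge1$. The action is faithful, so $K$ has an orbit of positive dimension. The Weyl bound gives
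$$\dim\mathcal F_\Lambda^{G_x}=\dim\mathcal F_\Lambda^K\le C\Lambda^{n-1}\qquad(x\in\mathcal U').$$

Let $F_x$ be the normalization of $y\mapsto k_\Lambda(x,y)\sigma(x)$ to unit norm. It belongs to $\mathcal F_\Lambda^{G_x}$, because $k_\Lambda(gx,gy)=k_\Lambda(x,y)$ and $G_x$ fixes $\sigma(x)$. The constant eigenfunction shows that $\|k_\Lambda(x,\cdot)\|\ge1$, so $|F_x(y)|\le|k_\Lambda(x,y)|$. By localization with a sufficiently large exponent, for large $\Lambda$ we have
$$|F_x(y)|\le\Lambda^{-\beta}\qquad\text{whenever}\qquad d(x,y)\ge s:=\Lambda^{-1+\gamma/(2n)}.$$

Draw $x$ uniformly from $\mathcal U'$, and let $F_*=\pm F_x$ with an independent uniform sign. Answer a query at $y$ with zero if $d(x,y)\ge s$, and with the exact value otherwise. These errors are admissible.

Fix the internal randomness of the procedure, and consider the points it would query if all answers were zero. The probability that $x$ lies within $s$ of one of them is at most
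$$C\Lambda^{n-\gamma}s^n=C\Lambda^{-\gamma/2}.$$
Outside this event all answers are zero, so the output does not depend on the sign. It is then at distance at least one from $F_x$ or from $-F_x$. The overall failure probability is at least $\frac12(1-C\Lambda^{-\gamma/2})$, which exceeds $1/3$ for large $\Lambda$. Some fixed $x$ and sign therefore have failure probability at least $1/3$. ∎

## Appendix D. Proof of Theorem 11

We first describe a procedure for estimating a mean. Let $z_1,\dots,z_{2M}$ be independent copies of a random $z\in\mathcal F$ with mean $\bar z$, and suppose
$$\mathbb E\langle z,u\rangle^2\le b^2\|u\|^2\qquad\text{for all }u\in\mathcal F.\tag{11}$$
In particular, $\|\bar z\|\le b$. Set
$$v=Jb^2,\qquad\ell=\log(2D^2M),\qquad\tau=\sqrt{vM/\ell},\qquad\lambda=3\sqrt{v\ell/M}.$$

1. Average $z_1,\dots,z_M$, and let $f_j$ be the projection of this average onto $\mathcal F_j$. Let $\mathcal E$ be the span of the orbits of $f_1,\dots,f_J$.
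2. Project each remaining $z_i$ onto $\mathcal E$, and replace each singular value $s$ of its orbit operator by $\min(s,\tau)$. Let $z'$ be the average of the resulting functions.
3. Let $z^0$ minimize $\frac12\|F-z'\|^2+\lambda R(F)$ over $\mathcal E$. Return its projection $\hat z$ onto the ball of radius $b$.

Applying a function to the nonzero singular values of an intertwiner into $\mathcal E$ gives another such intertwiner. Step 2 is therefore well defined. For the same reason, step 3 is solved by replacing each singular value $s$ of $O_{z'}$ by $(s-\lambda)_+$.

**Lemma 14.** *For every $j$, every closed subgroup $H$, and every $F\in\mathcal F_j^H$,*
$$\mathbb E\|\hat z-\bar z\|^2\le\|F-\bar z\|^2+\frac{b^2}M\Big(4+\dim\mathcal F_j^H+54J\,r_j(H)\,\ell\Big).$$

**Proof.** Condition on the first half of the sample. Let $P_{\mathcal E}$ be the orthogonal projector onto $\mathcal E$, and put $X=O_{P_{\mathcal E}z}$.

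*Step 1: variances.* By (11), $\mathbb E\|X^*u\|^2\le b^2\|u\|^2$. Writing $\mathcal K_\phi=\int\phi(g)\mathcal K_g\,dg$, we also have
$$\mathbb E\|X\phi\|^2\le b^2\|\mathcal K_\phi|_{\mathcal E}\|_{\rm HS}^2.$$
The map $u\mapsto(O_{f_j}^*u)_{j\le J}$ embeds $\mathcal E$ equivariantly in $L^2(G)^J$, and its polar factor does so isometrically. On each copy of $L^2(G)$, the operator $\mathcal K_\phi$ is convolution by $\phi$, whose Hilbert–Schmidt norm is $\|\phi\|$. Hence $\|\mathcal K_\phi|_{\mathcal E}\|_{\rm HS}^2\le J\|\phi\|^2$. Both $\mathbb EXX^*$ and $\mathbb EX^*X$ thus have norm at most $v$.

*Step 2: concentration.* Let $X'$ be $X$ with its singular values capped at $\tau$. It satisfies the same variance bounds. Since $(s-\tau)_+\le s^2/(4\tau)$, expanding in singular vectors gives
$$|\langle u,(X-X')\phi\rangle|\le\frac{\|X^*u\|\,\|X\phi\|}{4\tau}.$$
Hence $\|\mathbb E(X-X')\|_{\rm op}\le v/(4\tau)$. Put $\zeta=z'-P_{\mathcal E}\bar z$. By (4), with probability at least $1-1/M$,
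$$R^\circ(\zeta)\le\Big(\sqrt2+\tfrac43+\tfrac14\Big)\sqrt{v\ell/M}\le\lambda.$$

*Step 3: comparison within $\mathcal E$.* On this event, let $f\in\mathcal E$ have $\operatorname{rank}O_f=r$, and put $u=z^0-f$. Strong convexity of the objective gives
$$\|z^0-\bar z\|^2-\|f-\bar z\|^2\le2\langle\zeta,u\rangle+2\lambda\big(R(f)-R(f+u)\big)-\|u\|^2.$$
Lemma 13, applied to $f$, gives
$$\langle\zeta,u\rangle\le\lambda\big(\sqrt{2r}\,\|u\|+R(\Pi^\perp u)\big),\qquad R(f)-R(f+u)\le\sqrt r\,\|u\|-R(\Pi^\perp u).$$
The difference of squared errors is therefore at most $(1+\sqrt2)^2\lambda^2r\le6\lambda^2r$. Projection onto the ball does not increase the distance to $\bar z$. Off the event, $\|\hat z-\bar z\|^2\le4b^2$.

*Step 4: subgroup averaging.* Choose $f=\int_H\mathcal K_hf_j\,dh$. This function lies in $\mathcal E$, and its orbit operator has rank at most $r_j(H)$. It is the projection onto $\mathcal F_j^H$ of the average of the first half of the sample. By (11),
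$$\mathbb E\|f-\bar z\|^2\le\|F-\bar z\|^2+\frac{b^2\dim\mathcal F_j^H}M.$$
Taking expectations in Step 3 completes the proof. ∎

**The estimator.** Put $\theta=A^{-2}$ and $\omega=1-\theta/2$. Let $T\ge0$ be the least integer with $\theta N\omega^T/4<1$, and set
$$M_t=\big\lfloor\theta N\omega^{T-t}/4\big\rfloor,\qquad t=1,\dots,T.$$
Then $M_t\ge\theta N\omega^{T-t}/8$ and $\sum_t2M_t\le N$.

Start with $F^0=0$. In round $t$, write $f=F^{t-1}$. Take $2M_t$ fresh observations $(x,y)$ and as many independent points $x'\sim\mu$. Apply the preceding procedure, with $b=3B$, to the vectors
$$z=\theta E_{x'}^*f(x')+A^{-1}E_x^*\big(y-f(x)\big).$$
Let $F^t$ be $(1-\theta)f+\hat z$, projected pointwise onto the ball of radius $B$ in $\mathcal W$. The output is $\hat F=F^T$. There are at most $N$ rounds, each consisting of linear algebra of polynomial size.

**Proof of Theorem 11.** Condition on the earlier rounds. Since $|f|\le B$, assumption (3) gives
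$$\big(\mathbb E\langle z,u\rangle^2\big)^{1/2}\le\big(\theta B+2BA^{-1/2}\big)\|u\|\le3B\|u\|,$$
so (11) holds. The mean $\bar z$ is the projection of $\theta f+A^{-1}\rho(F_*-f)$ onto $\mathcal F$.

For $u\in\mathcal F$, define
$$\Phi(u)=\|f-F_*\|_\rho^2+2\langle f-F_*,u-\theta f\rangle_\rho+A\|u-\theta f\|^2.$$
Since $|F_*|\le B$ and $\rho\le A$, we have $\|F^t-F_*\|_\rho^2\le\Phi(\hat z)$. Completing the square shows that $\Phi(u)-A\|u-\bar z\|^2$ is constant on $\mathcal F$.

Fix $F\in\mathcal F_j^H$, and put $k=4+\dim\mathcal F_j^H+54Jr_j(H)\log(2D^2N)$. Lemma 14 gives the conditional bound
$$\mathbb E\,\Phi(\hat z)\le\Phi(\theta F)+\frac{9AB^2k}{M_t}.$$
Expanding the first term,
$$\Phi(\theta F)=(1-\theta)\|f-F_*\|_\rho^2+\theta\|F-F_*\|_\rho^2-\theta\|F-f\|_\rho^2+A\theta^2\|F-f\|^2.$$
The last two terms have a nonpositive sum, because $\rho\ge A^{-1}$ and $\theta=A^{-2}$.

The excess risks $e_t=\mathbb E\|F^t-F_*\|_\rho^2-\|F-F_*\|_\rho^2$ therefore satisfy
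$$e_0\le B^2,\qquad e_t\le(1-\theta)e_{t-1}+\frac{9AB^2k}{M_t}.$$
Using $1-\theta\le\omega^2$, we conclude that
$$e_T\le\omega^{2T}B^2+\frac{72AB^2k}{\theta N}\sum_{t=1}^T\omega^{T-t}\le\frac{4B^2}{\theta N}+\frac{144AB^2k}{\theta^2N}\le\frac{148A^5B^2k}N.$$
Minimizing over $F\in\mathcal F_j^H$ proves the theorem. ∎
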